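\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{enumerate}
\newcommand{\e}{\mathrm{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Proof of Non-local Attractivity in a First-order System\\ under Negative Impulsive Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable scalar linear plant is considered under pulse-modulated feedback with positive continuous modulation functions, where the dose is non-increasing and the inter-dose interval is non-decreasing in the state. Medvedev and Proskurnikov showed that the pre-impulse states of such a loop are attracted to the interval between the extreme solutions of a scalar equation. This yields ultimate bounds on the output and a sufficient condition for global convergence to the 1-cycle. A shorter, self-contained proof is given here. The two factors of the return map are estimated separately on the nested images of an interval, and the limit is taken once. The same argument shows that the attraction is uniform on bounded sets and improves the upper bound on the output. An explicit example compares the bounds.
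\end{abstract}

\section{INTRODUCTION}
In discrete dosing, a controller decides both how much to administer and when to act next. With linear kinetics and negative feedback in both decisions, the closed loop is an Impulsive Goodwin's Oscillator (IGO), a model that originates in endocrinology~\cite{CMS09}. Its simplest periodic regime, the 1-cycle, has been studied for plants of arbitrary order~\cite{PRM24} and can be designed to keep the output in a given corridor~\cite{MP26a,MP26}. Even a first-order plant, however, admits long cycles and chaos~\cite{ZCM12}, so it matters where solutions that start far from the 1-cycle end up.

For the first-order plant, an answer is the central non-local result of Medvedev and Proskurnikov~\cite[Lemma~2 and Corollary~1]{MP26}. They introduce a non-increasing function $\Psi$ and prove that the extreme fixed points of $\Psi\circ\Psi$ enclose a globally attracting interval of the return map. Their proof treats two iteration sequences by separate inductions and imports an a priori bound from~\cite{ZCM12}. It then represents the return map as a convex combination with state-dependent weights. A threshold argument with an auxiliary level and an intermediate value argument follow, each with a mirror image. We know of no other proof in the literature.

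The ideas behind the present proof are classical. Splitting a map into increasing and decreasing parts underlies the theory of mixed-monotone systems~\cite{GH94,Smith06,KL02}; see~\cite{ACK24} for its history. That theory usually compares solutions with those of an auxiliary monotone system of twice the dimension. The function $\Psi$ plays the role of the static characteristic in the small-gain theorem of Angeli and Sontag~\cite{AS03}. The extreme period-two points of non-increasing maps are discussed in~\cite[Section~4]{KTVW17}, and we describe the smaller one in the manner of Tarski~\cite{Tarski55}. No result of these works, or of~\cite{MP26}, is used in the proofs.

\paragraph*{Contributions} First, we reprove the result of~\cite{MP26} from the observation that the return map is already mixed-monotone in its original product form. One sequence and one enclosure inequality suffice. No a priori estimate, threshold argument, or auxiliary dynamical system is needed. Second, the proof requires only that the modulation functions be positive, continuous, and monotone in the sense of negative feedback, and it gives attraction that is uniform on bounded sets. Third, it gives an upper bound on the output that never exceeds the one in~\cite{MP26} and can be strictly smaller. The contraction criteria of~\cite[Section~IV]{MP26}, which allow non-monotone feedback, are independent of this result and are not revisited.

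\section{PROBLEM FORMULATION}
Between the firing times $0\le t_0<t_1<\ldots$, the plant obeys
\begin{equation}\label{eq:plant}
\dot x(t)=ax(t),\qquad a<0,\quad x(0)>0.
\end{equation}
With $x_n\triangleq x(t_n^-)$, the controller is
\begin{equation}\label{eq:ctrl}
x(t_n^+)=x_n+F(x_n),\qquad t_{n+1}=t_n+\Phi(x_n).
\end{equation}
Solutions are taken to be right-continuous. The following is assumed throughout.

\paragraph*{\bf Negative feedback assumption} The modulation functions $F,\Phi:[0,\infty)\to(0,\infty)$ are continuous, $F$ is non-increasing, and $\Phi$ is non-decreasing.

\smallskip
In~\cite{MP26}, the functions are in addition locally Lipschitz and satisfy
\begin{equation}\label{eq:sat}
0<F_1\le F(\cdot)\le F_2,\qquad 0<\Phi_1\le\Phi(\cdot)\le\Phi_2.
\end{equation}
Neither property is required here. Note that $t_n\to\infty$, because $\Phi(x_n)\ge\Phi(0)>0$.

The problem is to bound the steady-state values of $x_n$ and $x(t)$ for all initial conditions, and to recognize from these bounds when every solution tends to a periodic one.

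\section{Background results}
\subsection*{The return map and its characteristic}
Let $\theta(x)\triangleq\e^{a\Phi(x)}\in(0,1)$ be the fraction of the state that remains after one inter-impulse interval. By~\eqref{eq:plant},~\eqref{eq:ctrl},
\begin{equation}\label{eq:Q}
x_{n+1}=Q(x_n),\qquad Q(x)\triangleq\theta(x)\bigl(x+F(x)\bigr).
\end{equation}
A fixed point $x_*$ of the \textbf{return map} $Q$ generates a \textbf{1-cycle}, that is, a periodic solution with one impulse per period. Its period is $T=\Phi(x_*)$ and its impulse weight is $\lambda=F(x_*)$.

As in~\cite{MP26}, define
\[
\Psi(x)\triangleq\frac{\theta(x)F(x)}{1-\theta(x)},\qquad S\triangleq\Psi\circ\Psi.
\]
The functions $\theta$, $F$, and hence $\Psi$ are positive, continuous, and non-increasing. Therefore $S$ is continuous and non-decreasing. Superscripts on maps denote iterates.

\subsection*{An enclosure of the return map}
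Separate the state that is carried over from the state that is seen by the controller:
\[
G(w,z)\triangleq\theta(z)\bigl(w+F(z)\bigr),\qquad w,z\ge0.
\]
\begin{lemma}\label{lem:G}
If $0\le u\le x\le v$, then
\begin{equation}\label{eq:encl}
G(u,v)\le Q(x)\le G(v,u).
\end{equation}
For all $w,z\ge0$,
\begin{equation}\label{eq:sign}
G(w,z)-w=\bigl(1-\theta(z)\bigr)\bigl(\Psi(z)-w\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The function $G$ increases in $w$, does not increase in $z$, and satisfies $G(x,x)=Q(x)$. This gives~\eqref{eq:encl}. Both sides of~\eqref{eq:sign} equal $\theta(z)F(z)-(1-\theta(z))w$.
\end{proof}

\section{Non-local Attractivity}
\subsection*{The attracting interval}
For $n\ge0$, put
\[
m_n\triangleq S^n(0),\qquad M_n\triangleq S^n(\Psi(0))=\Psi(m_n).
\]

\begin{theorem}\label{thm:main}
Under the negative feedback assumption, the following statements hold.
\begin{enumerate}[(i)]
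\item The sequence $m_n$ is non-decreasing and $M_n$ is non-increasing. Their limits $m_*>0$ and $M_*$ are the least and the greatest solutions of $S(x)=x$, $x\ge0$, and
\[
M_*=\Psi(m_*),\qquad m_*=\Psi(M_*).
\]
In particular, $m_n\le M_n$. If $\Psi$ is strictly decreasing, both sequences are strictly monotone and $m_n<M_n$.
\item The map $Q$ sends each of the intervals $[m_n,M_n]$, $[m_*,M_*]$, and $[0,R]$ with $R\ge\Psi(0)$ into itself.
\item For every $x_0\ge0$, the solution of~\eqref{eq:Q} satisfies
\[
m_*\le\liminf_{n\to\infty}x_n\le\limsup_{n\to\infty}x_n\le M_*.
\]
Moreover, the distance from $x_n$ to $[m_*,M_*]$ tends to zero uniformly over $x_0$ in any bounded set.
\item Every solution of~\eqref{eq:plant},~\eqref{eq:ctrl} satisfies
\begin{equation}\label{eq:bounds}
m_*\le\liminf_{t\to\infty}x(t)\le\limsup_{t\to\infty}x(t)\le M_*+F(m_*),
\end{equation}
where
\begin{equation}\label{eq:peak}
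M_*+F(m_*)=\e^{-a\Phi(m_*)}M_*\le\e^{-a\Phi(M_*)}M_*.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $m_0=0<m_1$ and $S$ is non-decreasing, so is the sequence $m_n$. If $u\ge0$ and $S(u)\le u$, then $m_n\le u$ for all $n$ by induction. One such $u$ is $\Psi(0)$, the maximum of $\Psi$. Hence $m_n$ converges to some $m_*=S(m_*)>0$, and
\begin{equation}\label{eq:least}
u\ge0,\quad S(u)\le u\quad\Longrightarrow\quad m_*\le u.
\end{equation}
Applying $\Psi$ gives $M_n\downarrow M_*=\Psi(m_*)$ and $\Psi(M_*)=m_*$, so that $S(M_*)=M_*$. If $x$ is any fixed point of $S$, then so is $\Psi(x)$. By~\eqref{eq:least}, both are at least $m_*$, whence
\[
m_*\le x=\Psi(\Psi(x))\le\Psi(m_*)=M_*.
\]
For a strictly decreasing $\Psi$, the inequality $m_0<m_1$ propagates to $m_n<m_{n+1}\le M_{n+1}<M_n$.

(ii) Each listed interval $[u,v]$ satisfies $u\le\Psi(v)$ and $\Psi(u)\le v$; for $[m_n,M_n]$, note that $\Psi(M_n)=m_{n+1}$. By~\eqref{eq:sign}, these inequalities mean that $u\le G(u,v)$ and $G(v,u)\le v$. Now apply~\eqref{eq:encl}.

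(iii) Fix any $R\ge\Psi(0)$, and let $\ell_n$ and $L_n$ be the minimum and the maximum of $Q^n$ on $[0,R]$. By (ii), the images $Q^n([0,R])$ are nested, so $\ell_n\uparrow\ell$ and $L_n\downarrow L$ for some $\ell,L\in[0,R]$. By~\eqref{eq:encl},
\[
G(\ell_n,L_n)\le\ell_{n+1},\qquad L_{n+1}\le G(L_n,\ell_n).
\]
In the limit, $G(\ell,L)\le\ell$ and $L\le G(L,\ell)$, which by~\eqref{eq:sign} reads
\begin{equation}\label{eq:key}
\Psi(L)\le\ell,\qquad L\le\Psi(\ell).
\end{equation}
Thus $S(\ell)\le\Psi(L)\le\ell$, and~\eqref{eq:least} yields
\[
m_*\le\ell,\qquad L\le\Psi(\ell)\le\Psi(m_*)=M_*.
\]
Since $\ell_n\le x_n\le L_n$ for all $x_0\in[0,R]$, the claim follows.

(iv) Choose $R\ge\max\{x_0,\Psi(0)\}$ in the previous step. The state decays between impulses, so for $t_n\le t<t_{n+1}$,
\[
\ell_{n+1}\le x_{n+1}\le x(t)\le x_n+F(x_n)\le L_n+F(\ell_n).
\]
The outer terms tend to $\ell\ge m_*$ and $L+F(\ell)\le M_*+F(m_*)$, which proves~\eqref{eq:bounds}. Finally, $M_*=\Psi(m_*)$ and~\eqref{eq:sign} give $\theta(m_*)(M_*+F(m_*))=M_*$. Together with $\Phi(m_*)\le\Phi(M_*)$, this is~\eqref{eq:peak}.
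\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains~\cite[Lemma~2]{MP26}, where the upper bound on $x(t)$ is the last expression in~\eqref{eq:peak}. One point of wording differs. That lemma calls the sequences increasing and decreasing and asserts $m_n<M_n$, and its proof treats $\Psi$ as strictly decreasing. Strictness can fail otherwise: constant $F$ and $\Phi$ give $m_n=M_n=\Psi(0)$ for all $n\ge1$. Statement~(i) covers both situations.
\end{remark}

\begin{remark}
The inequalities~\eqref{eq:key} are also the pivot of the proof in~\cite{MP26}, where they are derived for the lower and upper limits of a single orbit. Here they are just the limit of~\eqref{eq:encl}. The same enclosure supplies boundedness and invariance, and the statements about $M_*$ are obtained from those about $m_*$ by applying $\Psi$.
\end{remark}

\subsection*{Global convergence to the 1-cycle}
\begin{corollary}\label{cor:cycle}
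Under the negative feedback assumption, $Q$ has exactly one fixed point $x_*$. This point and all periodic orbits of $Q$ lie in $[m_*,M_*]$. If $m_*=M_*$, then every solution of~\eqref{eq:plant},~\eqref{eq:ctrl} converges to the 1-cycle, in the sense that
\begin{gather*}
x_n\to x_*,\qquad x(t_n^+)\to x_*+\lambda,\qquad t_{n+1}-t_n\to T,\\
x(t_n+\tau)\to\e^{a\tau}(x_*+\lambda)\quad\text{for each }\tau\in(0,T).
\end{gather*}
\end{corollary}
\begin{proof}
By~\eqref{eq:sign} with $w=z=x$, the fixed points of $Q$ are the zeros of $\Psi(x)-x$. This continuous function decreases strictly from $\Psi(0)>0$ to $-\infty$, so it has exactly one zero. Theorem~\ref{thm:main}(iii) places every periodic orbit in $[m_*,M_*]$ and gives $x_n\to x_*$ when $m_*=M_*$. The remaining limits follow from~\eqref{eq:plant},~\eqref{eq:ctrl} and the continuity of $F$ and $\Phi$.
\end{proof}

For a prescribed corridor $0<x_{\min}<x_{\max}$, the design in~\cite{MP26} imposes
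\[
F(x_{\min})=x_{\max}-x_{\min},\qquad \theta(x_{\min})=x_{\min}/x_{\max}.
\]
Then $x_*=x_{\min}$ and $x_*+\lambda=x_{\max}$. If also $m_*=M_*$, the two bounds in~\eqref{eq:bounds} are exactly the ends of the corridor.

\subsection*{Comparison with the a priori bounds}
Suppose that~\eqref{eq:sat} holds. The ends of~\eqref{eq:bounds} then satisfy
\begin{align}
m_*=\frac{F(M_*)}{\e^{-a\Phi(M_*)}-1}&\ge\frac{F_1}{\e^{-a\Phi_2}-1},\notag\\
M_*+F(m_*)=\frac{F(m_*)}{1-\e^{a\Phi(m_*)}}&\le\frac{F_2}{1-\e^{a\Phi_1}}.\label{eq:apriori}
\end{align}
The right-hand sides are the a priori bounds of~\cite{ZCM12}, as quoted in~\cite[Proposition~1]{MP26}. For negative feedback, they are therefore a consequence of Theorem~\ref{thm:main}, and~\eqref{eq:bounds} is never worse than they are. The next section shows that the upper bound $\e^{-a\Phi(M_*)}M_*$ does not have this property.

\section{Numerical example}
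Take a plant with unit half-life, $a=-\ln2$, and the pure frequency modulation
\[
F(x)\equiv3,\qquad \Phi(x)=\min\bigl\{2,\max\{\tfrac12,x\}\bigr\}.
\]
Then $\Psi(x)=3/(2^{\Phi(x)}-1)$, so $\Psi(0)>2$, $\Psi(1)=3$, and $\Psi(x)=1$ for $x\ge2$. Hence $m_1=m_2=1$, which gives $m_*=1$ and $M_*=3$. The three upper bounds on $\limsup_{t\to\infty}x(t)$ are as follows.
\begin{center}
\begin{tabular}{lc}
\hline
Bound $\e^{-a\Phi(M_*)}M_*$ of~\cite{MP26} & $12$\\
A priori bound in~\eqref{eq:apriori} & $6+3\sqrt2\approx10.24$\\
Bound $M_*+F(m_*)$ in~\eqref{eq:bounds} & $6$\\
\hline
\end{tabular}
\end{center}

\section*{Conclusions}
For a stable first-order plant under continuous negative pulse-modulated feedback, the attracting interval of Medvedev and Proskurnikov has been derived from one monotone sequence and one enclosure of the return map. The attraction is uniform on bounded sets, and the ultimate upper bound on the output improves to $M_*+F(m_*)$. The condition $m_*=M_*$ is sufficient for global convergence to the 1-cycle; its necessity is not claimed.

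\end{document}
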